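\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\round}{{\sc Round}}
\newcommand{\headroom}{{\sc Headroom}}

\begin{document}

\title{How Much Does Slack Help? Offline Bounded Delay Scheduling with Packet Dependencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A video frame that has been split into $k$ packets is of use only if each of them crosses the link within $d$ time slots of its arrival. Markovitch and Scalosub studied the problem of maximizing the number of useful frames, assuming $k\le d$. For the offline problem they give an approximation ratio linear in $k$, but their hardness result is for $d=0$. We ask how the offline approximability depends on the slack $d$.

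For $k\le d$ and bursts of at most $b$ packets, we show that the best ratio achievable in polynomial time is $\Theta(1+\log\min\{b,d/(d-k+1)\})$, unless P${}={}$NP. The ratio is thus $O(\log k)$ throughout the model, and this is tight for $k=d$ with unrestricted bursts. For $k\le d/2$ we obtain the ratio $1+O(\frac kd\log\frac dk)$. For $k>d$ we obtain $O(k-d+\log k)$. With unrestricted bursts, this last bound is optimal up to a factor of $O(\log^2(k-d+1))$, unless NP${}\subseteq{}$BPP.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Live video reaches a router as a sequence of packets, while its receiver consumes whole frames. A frame may be undecodable if a single packet is late, and there is rarely time to send that packet again. A congested link should therefore spend its capacity on frames that it can complete. The number of completed frames is called the {\em goodput}.

Markovitch and Scalosub~\cite{MS} model this situation with three parameters: the number $k$ of packets in a frame, the number $d$ of slots that a packet may wait, and the burst size $b$. They assume $k\le d$, so that a frame with no competitors can always be delivered. Their main subject is the online problem. For the offline problem, which supplies the benchmark in their simulations, they derive a $(k+1)$-approximation and show that a ratio of $o(k/\ln k)$ is NP-hard to achieve.

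These two bounds appear to settle the offline problem almost completely. However, the hard instances have $d=0$, and the assumption $k\le d$ excludes them. The upper bound, for its part, does not improve with $d$ at all. This leads to our question: {\em how hard is it to approximate the goodput when packets are given a prescribed slack?}

We show that the assumption $k\le d$ changes the answer exponentially. Under it, a frame that nearly fills the queue at one time has few packets left with which to disturb frames at other times. This limits the conflicts between frames enough to allow a logarithmic approximation. We also show that the conflicts that remain are rich enough to rule out anything better.

\subsection{System Model}
\label{sec:model}

We use the uniform-slack model of~\cite{MS}. Time is divided into slots, indexed by the integers. The input is a set $F$ of frames, each consisting of $k$ packets, together with the arrival slot of every packet. At most $b$ packets arrive in any slot, and we write $b=\infty$ when bursts are unrestricted. The link sends at most one packet per slot. A packet that arrives in slot $t$ may be sent in any of the slots $t,\ldots,t+d$.

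A set of frames is {\em feasible} if all of its packets can be sent. We denote the largest size of a feasible set by $\OPT$. An {\em $\alpha$-approximation} is a polynomial-time algorithm that sees the whole input and returns a feasible set of at least $\OPT/\alpha$ frames.

Logarithms are to base 2, and all constants hidden in asymptotic notation are absolute. Our algorithms are deterministic and receive $k$ and $d$ as part of the input. Our hardness results hold for each fixed choice of the parameters in the stated range.

\subsection{Our Contribution}
\label{sec:contribution}

For $k\le d$, define
\[
\mu=\min\Big\{b,\ \frac{d}{d-k+1}\Big\},
\]
and note that $1\le\mu\le k$. We give an $O(1+\log\mu)$-approximation (Theorem~\ref{thm:upper}). We also prove that, once $\mu$ exceeds an absolute constant, approximation within a factor of $\Omega(\log\mu)$ is NP-hard (Theorem~\ref{thm:lower}). Assuming P${}\ne{}$NP, this determines the best ratio up to a constant factor for all $k\le d$ and all $b$. For example, it is $\Theta(\log k)$ when $d=k$ and $b\ge k$, and it is constant when $d\ge1.01k$ or when $b$ is bounded.

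We then look at the two ends of the range of slack. For $k\le d/2$ we achieve the ratio $1+O(\frac kd\log\frac dk)$ (Theorem~\ref{thm:large}). For $k\ge3$, unrestricted bursts and large $d/k$, the error term has the same order as that of the integrality gap of the natural linear program, and an error of $\Omega(k/d)$ is unavoidable unless P${}={}$NP (Theorem~\ref{thm:large-lower}).

For $k>d$ we achieve the ratio $O(k-d+\log k)$. With unrestricted bursts this is optimal up to a factor of $O(\log^2(k-d+1))$, unless NP${}\subseteq{}$BPP (Theorem~\ref{thm:small}). So as $k/d$ passes through $0.99$, $1$ and $1.01$, the best ratio changes from constant, to logarithmic, to nearly linear in $k$.

\subsection{Previous Work}
\label{sec:previous}

Kesselman, Patt-Shamir and Scalosub~\cite{KPS} introduced the goodput problem for a bounded FIFO buffer. The offline bounds of~\cite{MS} come from their work, through an equivalence between the two offline models. The same equivalence carries our results over to FIFO buffers. Most later work on packet dependencies concerns online algorithms; see, e.g., \cite{Emek,KKM,JMP}.

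The sets of packets that can be sent form a transversal matroid, so our problem is a case of matroid $k$-parity. It therefore has a $(k/2+\varepsilon)$-approximation for fixed $k$~\cite{LSV}, and a randomized $(1/4+\varepsilon)k$-approximation for large $k$, by recent work of Hajiaghayi and Mittal~\cite{HM}. They also show that the constant $1/4$ is optimal for $k$-set packing, which is our case $d=0$, unless NP${}\subseteq{}$BPP. We know of no earlier ratio that is sublinear in $k$ for all $k\le d$.

The closest work in spirit is on packing integer programs whose columns have small $\ell_1$-norm. Bansal et al.~\cite{BKNS} gave an unbounded integrality gap for column sums of at most twice the capacity. Chekuri, Quanrud and Torres~\cite{CQT} showed that this case is as hard as independent set. They also gave an $O(\Delta_1/\varepsilon^2)$-approximation for entries at most $1$, column sums at most $\Delta_1$ and capacities $1+\varepsilon$, and ratios close to $1$ for large capacities. These bounds do not apply directly here, because every packet appears in many overlapping constraints. Our parameter $\mu$ plays the role of $1/\varepsilon$, and our ratio is logarithmic in it.

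Several of our tools are borrowed. Lemma~\ref{lem:cover} is a form of the set cover reductions of Lund and Yannakakis~\cite{LY} and Feige~\cite{Feige}. Algorithm \round\ adapts the method of Beck and Fiala~\cite{BF} as Bohus~\cite{Bohus} applied it to permutations. The connection between permutation discrepancy and packing was made in~\cite{EPR}, and our integrality gap uses the permutations of Newman and Nikolov~\cite{NN}. The rule in Lemma~\ref{lem:thin} that compares an item only with smaller items is from~\cite{CQT}. The main new ingredients are the recursive construction in Lemma~\ref{lem:systems} and the analysis by headroom in Section~\ref{sec:headroom}.

\section{Feasible Sets}
\label{sec:feasible}

An {\em interval} $I$ is a nonempty finite set of consecutive slots. Let $A_f(I)$ be the number of packets of frame $f$ that arrive in $I$. For $S\subseteq F$ and $x\in[0,1]^F$, put $A_S(I)=\sum_{f\in S}A_f(I)$ and $A_x(I)=\sum_f x_fA_f(I)$. The following criterion is standard.

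\begin{lemma}
\label{lem:hall}
A set $S$ is feasible if and only if $A_S(I)\le|I|+d$ for every interval $I$.
\end{lemma}
\begin{IEEEproof}
Packets that arrive in $[s,t]$ must be sent in $[s,t+d]$, so the condition is necessary. Conversely, send the packets of $S$ in order of arrival, without idling. Consider a packet that arrives at $t$, and let $s\le t$ be the last slot that began with an empty queue. From $s$ until this packet leaves, the link sends in every slot a packet that arrived in $[s,t]$. The packet thus leaves by slot $s+A_S([s,t])-1\le t+d$.
\end{IEEEproof}

Write $|x|=\sum_fx_f$. The natural relaxation of the problem is to maximize $|x|$ over $x\in[0,1]^F$ subject to
\begin{equation}
\label{eq:lp}
A_x(I)\le|I|+d\quad\text{for every interval }I.
\end{equation}
We denote its value by $\LP$. It can be solved in polynomial time, since only intervals that begin and end at arrival slots matter.

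In our lower bounds, all packets arrive inside designated intervals, called {\em windows}, with at least $d$ empty slots between any two windows.

\begin{lemma}
\label{lem:windows}
In such an input, if \eqref{eq:lp} holds for all intervals contained in a window, then it holds for all intervals.
\end{lemma}
\begin{IEEEproof}
If $I$ meets $r\ge1$ windows, in $I_1,\ldots,I_r$, then $|I|\ge\sum_j|I_j|+(r-1)d$. Add the inequalities for the $I_j$.
\end{IEEEproof}

In these constructions we may specify fewer than $k$ packets for a frame. Each missing packet is then placed in a one-slot window of its own, which has no effect on feasibility.

\section{Frames That Fit Within the Slack}
\label{sec:main}

\subsection{Lower Bounds}
\label{sec:lower}

The goal of this subsection is the following theorem.

\begin{theorem}
\label{thm:lower}
There are constants $c_0,\mu_0>0$ such that for all $k\le d$ and $b$ with $\mu\ge\mu_0$, it is NP-hard to approximate the goodput within a factor of $c_0\log\mu$.
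\end{theorem}

We go through an intermediate problem. A {\em blocking system} is a finite set $V$ of {\em sites}, each with a nonempty list of {\em options}. An option is a subset of $V$, and a list may contain repetitions. A {\em selection} is a set $U\subseteq V$ in which every site is assigned one of its options that is disjoint from $U$. The {\em value} of the system is the maximum of $|U|/|V|$ over all selections.

The {\em load} of a site $w$ is the number of options of $w$ plus the number of options, over all sites, that contain $w$. For an integer $G$, the system is {\em $G$-bounded} if all loads are at most $G$ and it comes with weights $g:V\to\{1,\ldots,G\}$ such that
\begin{equation}
\label{eq:weights}
g(v)\ge1+3\sum_{w\in O}g(w)\quad\text{for every option $O$ of $v$.}
\end{equation}
In particular, no option contains its own site. Inequality~\eqref{eq:weights} is what will keep our frames smaller than the slack.

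\begin{lemma}
\label{lem:embed}
Suppose that $d\ge8G^2\max\{1,d-k\}$ and $b\ge8G^3$. From a $G$-bounded system one can construct in polynomial time an input with parameters $k,d,b$ in which $\OPT$ equals the largest size of a selection.
\end{lemma}
\begin{IEEEproof}
Let $u=\lfloor d/(4G^2)\rfloor$. Then $u\ge d/(8G^2)\ge\max\{1,d-k\}$. Give each site $v$ a window $J_v$ of $u$ slots. For every option $O$ of $v$, create a frame with $d-g(v)u$ packets in $J_v$, and with $3g(w)u$ packets in $J_w$ for each $w\in O$.

By \eqref{eq:weights}, this frame has at most $d-u\le k$ packets. A window receives packets from at most $G$ frames, and at most $d$ from each. Since $Gd\le8G^3u\le bu$, we can spread these packets over the window with at most $b$ in each slot.

Consider the frames that correspond to a selection $U$. If $w\in U$, then only the frame of $w$ has packets in $J_w$. If $w\notin U$, then $J_w$ receives at most $G\cdot3Gu$ packets. In both cases $J_w$ receives at most $d$ packets, so the frames are feasible by Lemmas~\ref{lem:hall} and~\ref{lem:windows}.

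Conversely, a feasible set has at most $d+u$ packets in $J_w$. Two frames of site $w$ would place at least $2d-2Gu\ge3d/2>d+u$ packets there. A frame of $w$ and a frame whose option contains $w$ would place $d+2g(w)u>d+u$ packets there. Hence every feasible set corresponds to a selection of the same size.
\end{IEEEproof}

It remains to show that the value of a $G$-bounded system is hard to approximate within $\Omega(\log G)$. We build the system in steps. Each step nearly doubles the hardness gap and roughly squares $G$. We use two standard facts, and write $[n]=\{1,\ldots,n\}$.

{\em Label cover}~\cite{ALMSS,Raz,Feige}. For every fixed $\gamma\in(0,1/2]$ there are an integer $R\le\gamma^{-O(1)}$ and a polynomial-time reduction with the following properties. It maps a 3CNF formula $\varphi$ to a bipartite graph $(P,Q,E)$ with a map $\pi_{pq}:[R]\to[R]$ for each edge $pq$. All vertices of $P$ have the same degree $D_P\le R$, and all vertices of $Q$ have the same degree $D_Q\le R$. A labeling of the vertices by $[R]$ satisfies the edge $pq$ if $\pi_{pq}$ maps the label of $p$ to the label of $q$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\gamma|E|$ edges.

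{\em Expanders}~\cite{HLW,Dinur}. For every fixed $\delta\in(0,1/2]$ there is a $\Delta\le\delta^{-O(1)}$ such that, for every $n$, one can construct in time polynomial in $n$ a $\Delta$-regular multigraph on $n$ vertices in which any two sets of at least $\delta n$ vertices are joined by an edge. Loops are allowed. This follows by applying the mixing lemma to a power of a constant-degree expander.

\begin{lemma}
\label{lem:cover}
Fix an integer $M\ge2$ and let $\varepsilon=1/M$. There are integers $R\le M^{O(1)}$ and $K$, with $R\le K\le2^{M^{O(1)}}$, such that from $\varphi$ one can construct in polynomial time disjoint sets $X,Y$ of equal size, and subsets $C(x,a)\subseteq Y$ for $x\in X$ and $a\in[R]$, with the following properties.
\begin{enumerate}
\item Every $C(x,a)$ has at most $K$ elements, and every $y\in Y$ lies in $C(x,a)$ for at most $K$ pairs $(x,a)$.
\item If $\varphi$ is satisfiable, there are labels $a_x$ such that $|\bigcup_{x\in X}C(x,a_x)|\le\varepsilon|Y|$.
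\item Otherwise, $|\bigcup_{x\in X'}C(x,a_x)|\ge|X'|-2\varepsilon|Y|$ for all $X'\subseteq X$ and all labels $a_x$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take the label cover instance for $\gamma=\varepsilon^3$. Let
\[
X=P\times[D_PM^R],\qquad Y=Q\times[M]^R\times[D_Q].
\]
Both sets have $|E|M^R$ elements. For $x=(p,i)$, let $C(x,a)$ consist of all $(q,\xi,j)$ such that $pq\in E$ and coordinate $\pi_{pq}(a)$ of $\xi$ equals $1$. Property~1 holds with $K=R^3M^R$.

Given a labeling that satisfies all edges, give each $(p,i)$ the label of $p$. An element $(q,\xi,j)$ is then covered only if $\xi$ equals $1$ at the label of $q$. This proves Property~2.

For Property~3, fix $X'$ and its labels. For $q\in Q$, consider the elements $x=(p,i)$ with $pq\in E$. Let $\theta_q$ be the fraction of them that lie in $X'$, and let $L_q$ be the set of values $\pi_{pq}(a_x)$ over those that do. By regularity, the average of $\theta_q$ is $|X'|/|X|$.

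Label each $p$ by $a_{(p,i)}$ for a uniformly random $i$, and independently label each $q$ by a uniformly random element of $L_q$. Use an arbitrary label where these are undefined. If $L_q\ne\emptyset$, the expected fraction of satisfied edges at $q$ is at least $\theta_q/|L_q|$. Therefore
\[
\frac1{|Q|}\sum_{q:\,|L_q|\le M^2}\theta_q\le M^2\gamma=\varepsilon.
\]
If $|L_q|>M^2$, the covered fraction of the elements $(q,\xi,j)$ is $1-(1-1/M)^{|L_q|}\ge1-e^{-M}\ge\theta_q-\varepsilon$. Averaging over $q$ shows that at least a fraction $|X'|/|X|-2\varepsilon$ of $Y$ is covered.
\end{IEEEproof}

The next lemma is the core of the reduction.

\begin{lemma}
\label{lem:systems}
There is an integer constant $c_1$ such that, for every fixed $s\ge1$, one can construct from $\varphi$ in polynomial time a $2^{c_12^s}$-bounded system whose value is at least $1/2$ if $\varphi$ is satisfiable, and at most $7\cdot2^{-s}$ otherwise.
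\end{lemma}
\begin{IEEEproof}
We construct systems on site sets $V_0,\ldots,V_s$, where system $i$ is $G_i$-bounded and has value $\alpha_i$. System $0$ has one site, of weight $1$, with one empty option. Thus $G_0=\alpha_0=1$.

For step $i$, apply Lemma~\ref{lem:cover} with $\varepsilon=\varepsilon_i=(i+1)^{-2}$ to obtain $X,Y,C,R,K$. Note that $\sum_i\varepsilon_i<0.645$. Take an expander on $V_{i-1}$ for $\delta=\varepsilon2^{-i}/R$. Let $\Delta$ be its degree and $N(v)$ the set of neighbors of $v$. Put
\[
V_i=(X\cup Y)\times V_{i-1}.
\]
Every option $O$ of a site $v\in V_{i-1}$ gives rise to the following options. For $y\in Y$, the site $(y,v)$ receives the option $\{y\}\times O$. For $x\in X$ and each label $a\in[R]$, the site $(x,v)$ receives the option
\begin{equation}
\label{eq:option}
\big(\{x\}\times O\big)\ \cup\ \big(C(x,a)\times N(v)\big).
\end{equation}
For fixed $s$, the whole construction takes polynomial time.

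{\em Weights and loads.} Let $\Lambda=4K\Delta G_{i-1}$, and set $g(y,v)=g(v)$ and $g(x,v)=\Lambda g(v)$. The options of $(y,v)$ inherit \eqref{eq:weights}. For the option \eqref{eq:option}, the right side of \eqref{eq:weights} is at most
\begin{align*}
1+3K\Delta G_{i-1}+3\Lambda\sum_{w\in O}g(w)
&\le\Lambda\Big(1+3\sum_{w\in O}g(w)\Big)\\
&\le\Lambda g(v).
\end{align*}
The load of $(x,w)$ is at most $RG_{i-1}$, and the load of $(y,w)$ is at most $G_{i-1}+K\Delta G_{i-1}$. We may therefore take $G_i=4K\Delta G_{i-1}^2$. Since $\log(4K\Delta)\le(i+1)^{O(1)}$ in step $i$,
\[
\log G_s\le\sum_{i=1}^s2^{s-i}(i+1)^{O(1)}=O(2^s).
\]

{\em Satisfiable formulas.} Let $U$ be a largest selection in system $i-1$, and take the labels $a_x$ of Property~2. Select $(z,v)$ whenever $v\in U$ and $z$ lies in $X$ or in $Y\setminus\bigcup_xC(x,a_x)$. Assign to $(z,v)$ the option derived from that of $v$, with label $a_z$ if $z\in X$. None of these options contains a selected site. Hence $\alpha_i\ge(1-\varepsilon_i/2)\alpha_{i-1}$, and $\alpha_s\ge1-\sum_i\varepsilon_i/2>1/2$.

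{\em Unsatisfiable formulas.} Let $U$ be a selection in system $i$, and let $n=|V_{i-1}|$. For each $z\in X\cup Y$, the set $U_z=\{v:(z,v)\in U\}$ is a selection in system $i-1$, so $|U_z|\le\alpha_{i-1}n$.

Call $x\in X$ {\em active} if some label is used by at least $\delta n$ of the selected sites $(x,v)$, and fix such a label $a_x$. If $x$ is not active, then $|U_x|<R\delta n$. Call $y\in Y$ {\em covered} if $y\in C(x,a_x)$ for some active $x$. In that case $U_y$ avoids $N(v)$ for at least $\delta n$ sites $v$, and the expander forces $|U_y|<\delta n$.

By Property~3, the active elements of $X$ and the uncovered elements of $Y$ together number at most $(1+2\varepsilon_i)|Y|$. Every other $z$ has $|U_z|\le\varepsilon_i2^{-i}n$. Dividing by $|V_i|=2|Y|n$ gives
\[
2^i\alpha_i\le(1+2\varepsilon_i)\,2^{i-1}\alpha_{i-1}+\varepsilon_i .
\]
By induction, $2^s\alpha_s\le\prod_{i\le s}(1+3\varepsilon_i)<e^{1.935}<7$.
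\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}]
Let $s$ be the largest integer for which $G=2^{c_12^s}$ satisfies $8G^3\le\mu$. If $\mu_0$ is large enough, then $s\ge4$ and $2^s=\Omega(\log\mu)$. The hypotheses of Lemma~\ref{lem:embed} hold by the definition of $\mu$. Together with Lemma~\ref{lem:systems}, it shows that any approximation with ratio below $2^s/14$ decides whether $\varphi$ is satisfiable.
\end{IEEEproof}

\subsection{The Rounding Algorithm}
\label{sec:round}

Our first algorithm rounds a fractional solution and keeps most of its value, but it may exceed the constraints \eqref{eq:lp} by a multiple of $k$. It is the first stage of our main algorithm, and in Section~\ref{sec:large} we also use it by itself.

Fix a list of all packets in order of arrival. Given $x\in[0,1]^F$, the {\em mass} of a packet of frame $f$ is $x_f$, and $f$ is {\em fractional} if $0<x_f<1$. Suppose that some of the packets are divided into disjoint groups. To {\em shift} $x$ is to replace it by a vertex of the polytope of all vectors in $[0,1]^F$ that agree with $x$ on the non-fractional frames and give every group the same total mass as $x$ does. After a shift, there are at most as many fractional frames as groups.

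\begin{algorithm}
\caption{\round$(x,t)$}
\begin{algorithmic}[1]
\State cut the list into consecutive groups, closing a group as soon as its mass is at least $k$ or the list ends; shift $x$
\For{$i=1,\ldots,t$}
\State cut the sublist of packets of fractional frames into consecutive groups of $2k$ packets (the last may be shorter); shift $x$
\EndFor
\State \Return $S=\{f:x_f=1\}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}
\label{lem:round}
On input $(x,t)$, \round\ returns a set $S$ such that $|S|\ge(1-2^{-t})|x|-1$, and $A_S(I)\le A_x(I)+4k(t+1)$ for every interval $I$.
\end{lemma}
\begin{IEEEproof}
In each shift, the groups contain all packets of fractional frames. The total mass $k|x|$ is therefore preserved.

The first shift has at most $|x|+1$ groups, so it leaves $n_0\le|x|+1$ fractional frames. Iteration $i$ leaves $n_i\le\lceil n_{i-1}/2\rceil$ of them, so $n_i-1\le(n_{i-1}-1)/2$. Thus $n_t\le2^{-t}|x|+1$, and $|S|\ge|x|-n_t$ gives the first claim.

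Every group has mass at most $2k$, and a prefix of the list splits at most one group. A shift therefore changes the mass of a prefix by at most $2k$. The packets that arrive in $I$ form the difference of two prefixes, so each of the $t+1$ shifts changes $A_x(I)$ by at most $4k$. Dropping the fractional frames at the end can only decrease it.
\end{IEEEproof}

\subsection{The Headroom Algorithm}
\label{sec:headroom}

In this subsection we assume only that $k\le2d$, so that the analysis can be reused in Section~\ref{sec:small}. Let $m=\max\{0,k-d\}$. Define the {\em headroom} of a frame by
\[
h(f)=1+\min_I\big(|I|+d-A_f(I)\big).
\]
We always have $h(f)\le d+1$. A frame with $h(f)\le0$ belongs to no feasible set, so we assume that there are no such frames. Let $h_0\ge1$ be the smallest headroom in the input.

The idea is as follows. After a thinning step, each frame can be endangered only in its own region of time, and only if at least $h(f)$ packets of other frames arrive there. On the other hand, $f$ has only $O(m+h(f))$ packets outside its region. For $m=0$, a frame can thus do little harm to frames with about the same headroom, and we can keep a constant fraction of any such class.

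Divide time into {\em blocks} of $d$ slots. The packets of one frame in one block form a {\em piece}. A piece is {\em large} if it has more than $d/8$ packets, and {\em small} otherwise. The {\em zone} $Z_f$ consists of every block that holds a large piece of $f$, together with the three blocks on each side of it. A zone may be empty. A set $T$ of frames is {\em sparse} if
\begin{enumerate}
\item in every block, the small pieces of $T$ have at most $d/4$ packets in total, and
\item the zones of the frames of $T$ are pairwise disjoint.
\end{enumerate}

\begin{algorithm}
\caption{\headroom}
\begin{algorithmic}[1]
\State compute an optimal solution $x$ of the relaxation
\State {\bf if} $|x|<4$ {\bf then return} any single frame
\State $S\gets$ \round$(x,1)$
\State find a sparse set $T\subseteq S$ by Lemma~\ref{lem:thin}
\For{$H=h_0,2h_0,4h_0,\ldots$ while $H\le d+1$}
\State $T_H\gets\{f\in T:H\le h(f)<2H\}$
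\State find a feasible set $U_H\subseteq T_H$ by Lemma~\ref{lem:class}
\EndFor
\State \Return the largest of the sets $U_H$
\end{algorithmic}
\end{algorithm}

Two of the proofs below sample frames with a probability $\rho$ that is a power of two, and they need only 3-wise independence. Such a sample can be drawn from a space whose size is polynomial in $|F|$ and $1/\rho$~\cite{ABI}. We will have $1/\rho=O(k)$, so the algorithm can try every point of the space and keep the best outcome.

\begin{lemma}
\label{lem:thin}
If $S$ has at most $18d$ packets in every block, one can find in polynomial time a sparse set $T\subseteq S$ with $|T|\ge2^{-18}|S|$.
\end{lemma}
\begin{IEEEproof}
Sample each frame of $S$ with probability $\rho=2^{-17}$. Reject a sampled frame $f$ in either of the following cases:
\begin{itemize}
\item[(a)] $f$ has a small piece, of size $a$ say, such that the other sampled pieces of size at most $a$ in its block have more than $d/8$ packets in total;
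\item[(b)] $Z_f$ meets the zone of another sampled frame.
\end{itemize}
Let $T$ be the set of sampled frames that are not rejected. Its zones are disjoint. In any block, the largest small piece of $T$ has at most $d/8$ packets, and by (a) the other small pieces of $T$ have at most $d/8$ in total. So $T$ is sparse.

Condition on $f$ being sampled. The other frames are then sampled pairwise independently. For a small piece of size $a$, the total in (a) has mean at most $18\rho d\le d/16$ and variance at most $18\rho ad$. By Chebyshev's inequality, it exceeds $d/8$ with probability at most $4608\rho a/d$. The pieces of $f$ have $k\le2d$ packets in all, so (a) has probability at most $9216\rho$.

Frame $f$ has at most $16$ large pieces, and a block holds at most $144$ large pieces of $S$. Two zones meet only if their frames have large pieces in blocks whose indices differ by at most $6$. So (b) has probability at most $16\cdot13\cdot144\rho=29952\rho$.

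The two probabilities add up to less than $1/2$, and so the expected size of $T$ is at least $\rho|S|/2$.
\end{IEEEproof}

The next lemma shows that the headroom bounds both what a frame can tolerate and what it can inflict on others.

\begin{lemma}
\label{lem:zones}
Let $T$ be sparse.
\begin{enumerate}
\item A set $U\subseteq T$ is feasible if, for every $f\in U$, fewer than $h(f)$ packets of $U\setminus\{f\}$ arrive in $Z_f$.
\item Every $f\in T$ has at most $m+2h(f)$ packets outside $Z_f$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
An interval $I$ meets at most $|I|/d+2$ blocks. The number of packets in $I$ that belong to small pieces of $T$ is therefore at most
\begin{equation}
\label{eq:smallpieces}
|I|/4+d/2 .
\end{equation}
Also, if $|I|<2d$ and $I$ contains a packet of a large piece of $f$, then $I\subseteq Z_f$.

For the first claim, we check the condition of Lemma~\ref{lem:hall} for an interval $I$. Let $r$ be the number of frames of $U$ that have a packet of a large piece in $I$. Then
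\[
A_U(I)\le|I|/4+d/2+2rd .
\]
This is at most $|I|+d$ if $r=0$, or if $r=1$ and $|I|\ge2d$. If $r\ge2$, then $|I|\ge6(r-1)d\ge3rd$, because large pieces of different frames are separated by at least six whole blocks. The bound is then at most $|I|+d$ as well.

In the remaining case $r=1$ and $|I|<2d$, so $I\subseteq Z_f$ for some $f\in U$. By the definition of headroom, $A_f(I)\le|I|+d+1-h(f)$. The other frames of $U$ add at most $h(f)-1$ packets, as required.

The second claim is clear if $h(f)>d/2$, since $k\le m+d$. Otherwise, let $I$ attain the minimum in the definition of $h(f)$. Then
\[
A_f(I)=|I|+d+1-h(f)>|I|+d/2 .
\]
By \eqref{eq:smallpieces}, $I$ contains a packet of a large piece of $f$. Moreover $|I|<A_f(I)\le2d$, so $I\subseteq Z_f$. At most $k-A_f(I)\le m+h(f)$ packets of $f$ lie outside $I$.
\end{IEEEproof}

\begin{lemma}
\label{lem:class}
Let $T$ be sparse and $H\ge1$. One can find in polynomial time a feasible set $U_H\subseteq T_H$ with $|T_H|\le(32+8m/H)\,|U_H|$.
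\end{lemma}
\begin{IEEEproof}
Let $\rho$ be the power of two with
\[
\frac{H}{4(m+4H)}<\rho\le\frac{H}{2(m+4H)} .
\]
Sample each frame of $T_H$ with probability $\rho$. Reject a sampled frame if at least $H$ packets of other sampled frames arrive in its zone. The remaining frames are feasible by the first part of Lemma~\ref{lem:zones}.

Consider the pairs that consist of a frame $f\in T_H$ and a packet of another frame of $T_H$ that arrives in $Z_f$. The zones are disjoint, so by the second part of Lemma~\ref{lem:zones} there are at most $(m+4H)|T_H|$ such pairs. Both frames of a pair are sampled with probability $\rho^2$, and each rejected frame accounts for at least $H$ sampled pairs. The expected number of rejections is thus at most
\[
\rho^2(m+4H)|T_H|/H\le\rho|T_H|/2 .
\]
In expectation, at least $\rho|T_H|/2\ge|T_H|/(32+8m/H)$ frames remain.
\end{IEEEproof}

\begin{corollary}
\label{cor:headroom}
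For $k\le2d$, \headroom\ returns a feasible set $U$ with
\[
\LP\le O\Big(1+m+\log\frac{d+1}{h_0}\Big)\cdot|U| .
\]
\end{corollary}
\begin{IEEEproof}
We may assume that $\LP\ge4$. By Lemma~\ref{lem:round}, $|S|\ge\LP/2-1\ge\LP/4$, and $S$ has at most $2d+8k\le18d$ packets in every block. Lemma~\ref{lem:thin} gives $|T|\ge2^{-20}\LP$. The sets $T_H$ partition $T$, and $\sum_H1/H\le2$. Summing Lemma~\ref{lem:class} over $H$ gives
\[
|T|\le\Big(32\Big(1+\log\frac{d+1}{h_0}\Big)+16m\Big)|U| ,
\]
which proves the claim.
\end{IEEEproof}

\begin{theorem}
\label{thm:upper}
For $k\le d$, \headroom\ is an $O(1+\log\mu)$-approximation.
\end{theorem}
\begin{IEEEproof}
Here $m=0$. For every frame $f$ and interval $I$ we have $A_f(I)\le k$ and $|I|\ge A_f(I)/b$. Hence
\[
h_0\ge d+1-k+\frac kb\ge\max\Big\{d+1-k,\ \frac{d+1}{b}\Big\}.
\]
It follows that $(d+1)/h_0\le2\mu$, and Corollary~\ref{cor:headroom} applies.
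\end{IEEEproof}

\section{Further Ranges of the Slack}
\label{sec:further}

\subsection{Large Slack}
\label{sec:large}

For $k\le d/2$, Theorem~\ref{thm:upper} gives a constant ratio. We now show that the ratio tends to $1$ as $d/k$ grows, whatever the values of $k$ and $b$.

\begin{theorem}
\label{thm:large}
For $k\le d/2$, one can find in polynomial time a feasible set $S$ with $\LP\le\big(1+O(\frac kd\log\frac dk)\big)|S|$.
\end{theorem}
\begin{IEEEproof}
If $k|F|\le d$, then $F$ is feasible. Otherwise the vector with all entries $d/(k|F|)$ satisfies \eqref{eq:lp}, so $\LP\ge d/k$.

Let $t=\lceil\log(d/k)\rceil$, $\varepsilon=4k(t+1)/d$ and $\eta=\varepsilon+2k/d$. Then $\eta=O(\frac kd\log\frac dk)$. If $\eta>1/2$, the claim follows from Corollary~\ref{cor:headroom}, since $m=0$ and $h_0\ge d/2$.

Otherwise, take an optimal solution $x$ of the relaxation and run \round\ on $((1-\varepsilon)x,t)$. By Lemma~\ref{lem:round},
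\[
A_S(I)\le(1-\varepsilon)(|I|+d)+\varepsilon d\le|I|+d
\]
for every $I$, so $S$ is feasible. Moreover,
\[
|S|\ge(1-k/d)(1-\varepsilon)\LP-1\ge(1-\eta)\LP ,
\]
and hence $\LP\le(1+2\eta)|S|$.
\end{IEEEproof}

For the lower bounds we use two known results. First, for some constant $\eta_0\in(0,1]$, it is NP-hard to approximate maximum 3-dimensional matching within $1+\eta_0$ when every element lies in at most three triples~\cite{Kann,ALMSS}.

Second, for $n=3^j$ with $j\ge1$, there are three permutations of $[n]$ with the following property~\cite[Lemma~2 and Corollary~2]{NN}. Let $\chi:[n]\to\{-1,1\}$ have sum $\sigma$. For each of the permutations $\pi$, let $e_\pi\ge0$ be the largest sum of $\chi$ over a prefix of $\pi$, possibly empty. Then $\sum_\pi e_\pi\ge j+\sigma+2$ if $\sigma\ge1$, and $\sum_\pi e_\pi\ge j-2|\sigma|+2$ if $\sigma\le-1$. Since $\sigma$ is odd and $e_\pi\ge0$, we always have
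\begin{equation}
\label{eq:nn}
\sum_\pi e_\pi-\sigma\ge j/2 .
\end{equation}

\begin{theorem}
\label{thm:large-lower}
Let $3\le k\le d$ and $b=\infty$.
\begin{enumerate}
\item It is NP-hard to approximate the goodput within a factor of $1+\Omega(k/d)$.
\item If $d/k$ exceeds a suitable constant, there is an input with $\LP\ge\big(1+\Omega(\frac kd\log\frac dk)\big)\OPT$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $\ell=\lfloor k/3\rfloor$ and $W=\lfloor(d+1)/\ell\rfloor=\Theta(d/k)$. A {\em filler} at a slot is a frame for which we specify $\ell$ packets, all in that slot.

For the first claim, take a matching instance with $n$ elements, none of them isolated, and with optimum $\nu$. A triple meets at most six others, so there are at most $7\nu$ triples, and $n\le21\nu$. Give each element a one-slot window with $W-1$ fillers. For each triple, create a frame with $\ell$ packets in the slot of each of its elements. A set is feasible exactly when at most $W$ of its frames use each of these slots.

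Given a feasible set, add the missing fillers one at a time, and remove a triple from a slot whenever that slot overflows. The size of the set does not decrease, and at the end its triples are disjoint. Conversely, any matching is feasible together with all the fillers. Thus $\OPT=n(W-1)+\nu\le21W\nu$, and a feasible set of size $\OPT-z$ yields a matching of size at least $\nu-z$. A ratio of $1+\eta_0/(42W)$ would give a matching of size at least $(1-\eta_0/2)\nu\ge\nu/(1+\eta_0)$.

For the second claim, let $j=\lfloor\log_3W\rfloor$ and $n=3^j$. Create one frame for each element of $[n]$. Give each of the three permutations $\pi$ a window that starts at a slot $\tau_\pi$, with $W-1$ fillers at that slot. The frame in position $i$ of $\pi$ has $\ell$ packets in slot $\tau_\pi+\ell\lfloor(i-1)/2\rfloor$.

Assign the value $1$ to the fillers and $1/2$ to the other frames. An interval that contains $r\ge1$ arrival slots of one of the three windows has length at least $(r-1)\ell+1$. Its mass within that window is at most $(W-1)\ell+r\ell\le(r-1)\ell+1+d$. By Lemma~\ref{lem:windows}, $\LP\ge3(W-1)+n/2$.

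Now let $S$ be feasible, with $z_\pi$ fillers at $\tau_\pi$. Let $\chi$ be $1$ on the elements of $[n]$ whose frames are in $S$, and $-1$ on the others. If the prefix of $\pi$ of length $i\ge1$ has sum $e$, then Lemma~\ref{lem:hall} gives
\[
z_\pi+\frac{i+e}2\le\frac{i-1}2+\frac{d+1}{\ell}<\frac{i-1}2+W+1 .
\]
So $2z_\pi+e\le2W$, and this also holds for the empty prefix. By \eqref{eq:nn},
\[
|S|\le\sum_\pi\Big(W-\frac{e_\pi}2\Big)+\frac{n+\sigma}2\le3W+\frac n2-\frac j4 .
\]
Therefore $\LP-\OPT\ge j/4-3$, while $\OPT\le4W$.
\end{IEEEproof}

\subsection{Frames Larger Than the Slack}
\label{sec:small}

When $k>d$, a frame can fill the queue and still have about $k-d$ packets to place elsewhere. This excess governs the ratio once it is well above $\log k$.

\begin{theorem}
\label{thm:small}
Let $k>d$. There is an $O(k-d+\log k)$-approximation. If $b=\infty$ and $k$ exceeds a suitable constant, then every approximation has ratio
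\[
\Omega\Big(\frac{k-d}{\log^2(k-d+1)}+\log k\Big),
\]
unless NP${}\subseteq{}$BPP.
\end{theorem}
\begin{IEEEproof}
For $k\le2d$, the upper bound follows from Corollary~\ref{cor:headroom}. For $k>2d$ we have $k<2(k-d)$, so it suffices to recall why a maximal feasible set $S$ is a $k$-approximation. Let $S^*$ be optimal. By the matroid exchange property, the packets of $S$ extend, within those of $S\cup S^*$, to $k|S^*|$ packets that can all be sent. This omits $k|S\setminus S^*|$ packets. By maximality, it omits a packet of every frame of $S^*\setminus S$. Hence $|S^*|\le k|S|$.

For the lower bound we use a theorem of Bhangale and Khot~\cite{BK}. For all sufficiently large $D$, it is NP-hard under randomized reductions to approximate maximum independent set within $\Omega(D/\log^2D)$ in graphs of maximum degree at most $D$.

Let $D=\lfloor(k-d)/2\rfloor$, suppose that $D$ is this large, and take such a graph. Give each vertex $v$ a window $J_v$ of $D$ slots and one frame. The frame has $d+1$ packets in the first slot of $J_v$ and one packet in each later slot of $J_v$. It also has one packet in $J_w$ for every neighbor $w$ of $v$, where different neighbors of $w$ use different slots. These are at most $d+2D\le k$ packets.

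The frames of adjacent vertices $v,w$ place more than $D+d$ packets in $J_v$. The frames of an independent set place in each window either the packets of its own frame alone, or at most one packet per slot. By Lemmas~\ref{lem:hall} and~\ref{lem:windows}, the feasible sets are exactly the independent sets. This gives the first term of the bound whenever $k-d$ exceeds a constant.

If $k>2d$, then $k-d>k/2$ and the first term dominates $\log k$. If $k\le2d$, apply Lemmas~\ref{lem:embed} and~\ref{lem:systems} with the largest $s$ for which $G=2^{c_12^s}$ satisfies $8G^2\le d$. This gives hardness $\Omega(\log d)=\Omega(\log k)$, which also covers the first term when $k-d$ is bounded.
\end{IEEEproof}

\section{Conclusions and Future Work}
\label{sec:conclusions}

For frames that fit within the slack, and assuming P${}\ne{}$NP, we have determined the best polynomial-time approximation ratio for the goodput up to a constant factor. It is the number of scales on which the headroom of a frame can lie, which is at most logarithmic in both the frame size and the burst size. Hardness that is nearly linear in $k$ needs frames that exceed the slack. Several questions remain open:
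\begin{enumerate}
\item For $3\le k\le d/2$, our NP-hardness bound on the error falls short of Theorem~\ref{thm:large} by a factor of order $\log(d/k)$. By Theorem~\ref{thm:large-lower}, an asymptotically better algorithm cannot be analyzed against \eqref{eq:lp} alone. Does one exist?
\item The constant in our analysis of \headroom\ is far too large for practical use. Is there a simple combinatorial algorithm with ratio $O(1+\log\mu)$ and a small constant?
\item The counting argument in Lemma~\ref{lem:class} uses the fact that all frames are worth the same. What is the best ratio when frames have different values?
\end{enumerate}

\end{document}
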